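# Schatten p-norm minimization recovers a low rank matrix from one more Gaussian measurement than its degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how many measurements Schatten $p$-norm minimization needs when $p$ is small. Fix a real $m\times n$ matrix of rank $r$, where $r<m\le n$ and $r\le n/2$. We prove that for $1/n\le p\le c/\log(2r)$, with $c$ an absolute constant, $r(m+n-r)+1$ noiseless Gaussian measurements make this matrix the unique global minimizer with probability $1-O(1/n)$. This is the same number that guarantees recovery by rank minimization, and two fewer measurements fail almost surely. The result covers square matrices and ranks proportional to the dimension, with no assumption on the condition number. The upper bound on $p$ is optimal up to a factor of order $\log\log r$.

*Keywords:* Matrix rank minimization; Schatten $p$-norm; Gaussian measurements; Compressed sensing

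## 1. Introduction

Many tasks in signal processing ask for a matrix $X_0\in\mathbb R^{m\times n}$ of small rank $r$, given a vector $b=\mathcal A(X_0)\in\mathbb R^s$ of linear measurements. The direct formulation is

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t. }\mathcal A(X)=b. \tag{1}$$

We consider Gaussian measurements: $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le s}$, where all entries of the $A_i$ are i.i.d. centered normal variables. The matrices of rank $r$ form a manifold of dimension

$$d=r(m+n-r).$$

Eldar, Needell and Plan [1] showed that (1) recovers a fixed $X_0$ almost surely when $s\ge d+1$. Their statement is for square matrices, but the argument applies to every shape.

The usual convex substitute for the rank is the nuclear norm [2]. It succeeds with about $3d$ measurements, and the factor 3 is sharp for square matrices of small rank [3,4]. In the hope of removing this loss, one solves

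$$\min_X\ \|X\|_p^p:=\sum_i\sigma_i(X)^p\quad\text{s.t. }\mathcal A(X)=b \tag{2}$$

with $0<p<1$. Reweighted nuclear norm algorithms, such as the accelerated method of Lin and Wei [5], address the penalized form

$$\min_X\ \lambda p\|X\|_p^p+\tfrac12\|\mathcal A(X)-b\|_2^2. \tag{3}$$

Their motivation is that a small exponent should save measurements.

Earlier guarantees for (2) use null space or restricted isometry conditions [6–8]. These conditions apply to all matrices of rank $r$ at once, and do not reach the count $d+1$. For sparse vectors, the phase transition of $\ell_p$ minimization was studied in [9] by the nonrigorous replica method. Matrix recovery near $d$ measurements has been observed numerically for other methods [10], and Bayes-optimal estimation at proportional rank has been analyzed to leading order [11].

In this paper we show that replacing (1) by (2) requires no additional measurement, for an exponent that depends only on the rank. Throughout, we assume

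$$1\le r<m\le n,\qquad r\le n/2. \tag{4}$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Assume (4), fix any $X_0$ of rank $r$, and let*

$$\frac1n\le p\le\frac{c_0}{\log(2r)},\qquad s\ge r(m+n-r)+1.$$

*Then, with probability at least $1-C/n$ over the Gaussian map $\mathcal A$, the matrix $X_0$ is the unique global minimizer of (2).*

On the same event, the global minimizers of (3) converge to $X_0$ as $\lambda\downarrow0$. Indeed, their Schatten $p$-norms are at most $\|X_0\|_p$ and their residuals tend to zero.

Neither the number of measurements nor the upper bound on $p$ can be improved by much.

**Theorem 2.** *Assume (4), let $0<p\le1$, and let $\mathcal A$ be Gaussian. There are absolute constants $c,C>0$ such that the following statements hold for a fixed $X_0$ of rank $r$.*

*(a) If $s<d$, then almost surely $X_0$ is not a minimizer of (2).*

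*(b) If the nonzero singular values of $X_0$ are equal, $p\,r^{p/2}\ge C$ and $s\le d+n/4$, then with probability at least $1-Ce^{-cn}$, $X_0$ is not a minimizer of (2).*

For large $r$, the condition on $p$ in (b) holds whenever $p\ge2\log\log r/\log r$.

The proof of Theorem 1 counts approximate solutions of rank $r$ by a smoothed Kac–Rice integral; see [12] for this method and [13] for related work on random polynomial systems. A volume formula shows that there are few solutions whose product of singular values is smaller than that of $X_0$. A reweighting step, in the spirit of [5,14], transfers this bound to the Schatten $p$-norm with a small loss in the exponent. We recover that loss by testing the measurements against a model with a planted second solution. Comparison with a planted model is a familiar device in random constraint satisfaction [15].

Section 2 collects the probabilistic tools. The volume estimate is derived in Section 3 and is used in Section 4 to count approximate solutions. Section 5 treats matrices of arbitrary rank and proves Theorem 1. Theorem 2 is proved in Section 6, and Section 7 concludes the paper.

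## 2. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The manifold of matrices of rank exactly $r$ is $\mathcal M$, and its tangent space at $X$ is $T_X$. Blocks $X_{11},X_{12},X_{21},X_{22}$ refer to the split after the first $r$ rows and columns. Put

$$N=n-r,\qquad h_0=\sqrt{d/N},\qquad \delta=p\log(2r).$$

By (4),

$$N\ge n/2\ge r,\qquad rn\le d\le\min(3rN,n^2),\qquad r\le h_0^2\le3r.$$

The letters $c,C$ denote positive absolute constants that may change from line to line. By enlarging $C$ in the probability bounds, we may assume that $n$ is large. We normalize the entries of the $A_i$ to have variance $1/d$. In Sections 2–5 we take $\delta$ sufficiently small and $s=d+1$, since further measurements only shrink the feasible set.

We use the following standard facts [16–18].

**(F1)** The difference between the singular value vectors of $B$ and $B'$ has $\ell_\infty$, $\ell_2$ and $\ell_1$ norms at most $\|B-B'\|$, $\|B-B'\|_F$ and $\|B-B'\|_*$, respectively. If $\operatorname{rank}(B-B')\le k$, then $\sigma_i(B')\ge\sigma_{i+k}(B)$. Also, $\|B+B'\|_p^p\le\|B\|_p^p+\|B'\|_p^p$ for $p\le1$.

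**(F2)** Let $L$ be a standard Gaussian $k\times l$ matrix with $k\le l$, independent of $y$. The minimum norm solution of $Lz=y$ has uniform direction, and its squared norm is distributed as $\|y\|_2^2/\chi^2_{l-k+1}$.

**(F3)** Let $0\le a_i\le32$ and $\sum a_i\le a$. For independent chi-square variables with $l$ degrees of freedom and fixed $\epsilon>0$,

$$\mathbb P\Big(\Big|\sum_i a_i(\chi^2_{l,i}/l-1)\Big|>\epsilon a\Big)\le2e^{-c(\epsilon)la}.$$

**(F4)** A standard Gaussian $k\times l$ matrix has expected operator norm at most $\sqrt k+\sqrt l$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2}$.

Gaussian comparison gives $\mathbb E\sup\|\mathcal A(uv^T)\|_2\le(\sqrt s+\sqrt m+\sqrt n)/\sqrt d$, where $u,v$ range over unit vectors. By (F4), the event

$$\mathcal E_0=\{\|\mathcal A(B)\|_2\le5\|B\|_*\text{ for all }B\}$$

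has probability at least $1-e^{-n/2}$.

**Lemma 1.** *Let $J$ be a $(d+1)\times d$ matrix with independent $\mathcal N(0,\Gamma/d)$ rows, where $\Gamma\preceq I$. For $t>0$,*

$$\mathbb E\det(J^TJ+tI)\le Cd^{3/2}e^{-d+2d\sqrt t}.$$

**Proof.** By the Cauchy–Binet formula, a principal minor of $J^TJ$ of order $d-j$ has expectation at most $d^{j-d}(d+1)!/(j+1)!$. Expanding in powers of $t$ bounds the expectation by

$$\frac{(d+1)!}{d^d}\sum_{j\ge0}\frac{(d^2t)^j}{(j!)^2}\le\frac{(d+1)!}{d^d}e^{2d\sqrt t}.$$

Stirling's formula completes the proof. □

For $v\in\mathbb R^{m\times n}$ with $\|v\|_F<1$, let $\mathbb P_v$ be the law under which the matrices $\sqrt d\,A_i$ are independent centered Gaussians with covariance $I-v\otimes v$. This is our planted model. The next lemma separates a whole family of these laws from $\mathbb P$ by a single event.

**Lemma 2.** *Let $T$ be a $d$-dimensional space of matrices with orthogonal projection $P_T$. Let $M\in T$ satisfy $\|M\|_F=1$, and let $0<\xi\le1$ and $a\ge1$. There is an event $\mathcal E$ such that*

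$$\mathbb P(\mathcal E^c)\le C_ae^{-c_a\xi d},\qquad \mathbb P_v(\mathcal E)\le C_ae^{-c_a\xi d}$$

*for every $v$ with $\langle v,M\rangle^2\ge\xi$ and $1-\|P_Tv\|_F^2\le a\xi$. The constants depend only on $a$.*

**Proof.** Put $k=\lfloor\xi d/2\rfloor$ and $\kappa=k/(d-k)\le\xi$. We may assume that $k$ is large in terms of $a$. Let $\mathcal L$ consist of the first $d-k$ measurements, multiplied by $\sqrt d$. Define

$$\tau=\min\{\|Z\|_F^2: Z\in T\cap M^\perp,\ \mathcal LZ=\mathcal LM\},\qquad
\mathcal E=\Big\{\kappa\tau\ge1-\frac1{2a+4}\Big\}.$$

Under $\mathbb P$, (F2) gives $\tau\sim\chi^2_{d-k}/\chi^2_k$. The first bound follows from (F3).

For the second bound, put $\xi_0=\langle v,M\rangle^2$ and $\xi_1=\|P_Tv\|_F^2-\xi_0$. Then $1-\xi_1\le(a+1)\xi_0$. Changing the sign of $v$ if necessary, write

$$P_Tv=\sqrt{\xi_0}\,M+\sqrt{\xi_1}\,Z_0$$

with $Z_0$ a unit vector in $T\cap M^\perp$. Under $\mathbb P_v$, the restriction of $\mathcal L$ to $T'=T\cap\{M,Z_0\}^\perp$ is standard Gaussian and independent of $(\mathcal LM,\mathcal LZ_0)$.

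Take $Z=-uZ_0+Z'$, where $Z'\in T'$ is the minimum norm solution of $\mathcal LZ'=\mathcal L(M+uZ_0)$. By (F2),

$$\tau\le u^2+\theta\,\frac{\chi^2_{d-k}}{\chi^2_{k-1}},\qquad
\theta=1+u^2-(\sqrt{\xi_0}+u\sqrt{\xi_1})^2.$$

With $u=\sqrt{\xi_1/\xi_0}/(a+2)$, we have

$$\kappa u^2+\theta\le1-\xi_0-2u\sqrt{\xi_0\xi_1}+(a+2)u^2\xi_0
=1-\xi_0-\frac{\xi_1}{a+2}\le1-\frac1{a+2}.$$

Hence $\mathcal E$ forces $\kappa\chi^2_{d-k}/\chi^2_{k-1}\ge(2a+3)/(2a+2)$. Apply (F3) again. □

## 3. A volume analysis for the Schatten p-norm ball

In this section and the next, $Y\in\mathbb R^{m\times n}$ is a fixed matrix of any rank. For $i\le r$ put $y_i=\sigma_i(Y)$, and define

$$\hat y_i=\max(y_i,1/4),\qquad \rho=\hat y_r,\qquad S=\sum_{i\le r}\hat y_i^{-2},\qquad \nu=\#\{i\le r:y_i<1/4\}.$$

Thus $\rho^{-2}\le S\le16r$. For $X\in\mathcal M$, write $x_i=\sigma_i(X)$ and $H=X-Y$.

**Definition 1.** Let

$$\varphi_p(u)=\frac{(u/\rho)^p-1}{p},\qquad
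\varphi(u)=\begin{cases}\log(u/\rho),&u\le\rho,\\ \varphi_p(u),&u\ge\rho.\end{cases}$$

Then $\varphi\le\varphi_p$. On $\mathcal M$, define

$$\Phi(X)=\sum_{i\le r}\big(\varphi(x_i)-\varphi(\hat y_i)\big),\qquad
\Lambda(X)=\sum_{i\le r}\log\frac{x_i}{\hat y_i},$$

and the measure

$$d\gamma=(N/2\pi)^{d/2}e^{-N\|H\|_F^2/2}\,d\mathrm{vol}(X).$$

Our aim is to estimate the $\gamma$-measure of the sublevel sets of $\Phi$.

### 3.1. Comparison with a Gaussian model

Choose bases in which $Y$ is diagonal, with $Y_{11}=\Sigma=\operatorname{Diag}(y_1,\dots,y_r)$. Almost every $X\in\mathcal M$ can be written uniquely as

$$X=(YV+Z)V^T,\qquad V=\begin{pmatrix}(I-Q)^{1/2}\\K\end{pmatrix},\qquad Q=K^TK,$$

where $Z\in\mathbb R^{m\times r}$, $K\in\mathbb R^{N\times r}$ and $\|K\|<1$. Let $\omega$ be the Frobenius norm of the last $m-r$ rows of $Y(I-VV^T)$. Then

$$H=ZV^T-Y(I-VV^T),\qquad \|H\|_F^2=\|Z\|_F^2+\sum_{i\le r}y_i^2Q_{ii}+\omega^2. \tag{5}$$

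For $X=BV^T$ and a variation $dV$ orthogonal to $V$, the terms $dB\,V^T$ and $B\,dV^T$ are orthogonal. The map $dV\mapsto B\,dV^T$ has Jacobian $\prod x_i^N$. The distribution of principal angles [19] shows that the Grassmannian volume element is $\det(I-Q)^{-1/2}dK$. Therefore

$$d\mathrm{vol}=\Big(\prod_{i\le r}x_i\Big)^N\det(I-Q)^{-1/2}\,dZ\,dK. \tag{6}$$

We remove the singular factor in (6) by a small change of variables. Let

$$\psi(q)=q-n^{-2}q\sqrt{1-q},$$

which is an increasing bijection of $[0,1]$. Define $\tilde K$ by keeping the singular vectors of $K$ and applying $\psi$ to its squared singular values. Then $\tilde Q=\tilde K^T\tilde K$ satisfies

$$\tilde Q\preceq Q\preceq2\tilde Q. \tag{7}$$

Put $\epsilon_n=8\log(4n^2)/N$. Set $\lambda_i=y_i^2-\epsilon_n$ if $y_i\ge1/4$, and $\lambda_i=1$ otherwise. In both cases $1/\lambda_i\le2/\hat y_i^2$.

In the Gaussian model, $Z$ and $G\in\mathbb R^{N\times r}$ have independent $\mathcal N(0,1/N)$ entries, and $\tilde K=G\operatorname{Diag}(\lambda_i^{-1/2})$. We write $\mathbb E^*$ for integration in this model over the event $\|\tilde K\|<1$, without renormalization. The columns of $G$ are denoted by $G_i$.

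**Lemma 3.** *For every measurable $f\ge0$ on $\mathcal M$,*

$$\int f\,d\gamma\le4\,\mathbb E^*\Big[f(X)\,e^{N(\Lambda(X)+\epsilon_nS-\nu/2-\omega^2/2)}\Big].$$

**Proof.** Let $q_i$ be the eigenvalues of $Q$. The Jacobian of $K\mapsto\tilde K$ is

$$\prod_i\Big(\frac{\psi(q_i)}{q_i}\Big)^{(N-r-1)/2}\prod_{i<j}\frac{\psi(q_i)-\psi(q_j)}{q_i-q_j}\prod_i\psi'(q_i)
\ \ge\ \frac14\prod_i\frac{\psi'(q_i)}{1-n^{-2}}.$$

Here we used $1-n^{-2}\le\psi(q)/q\le1$ and

$$\psi'(q)\ge1-n^{-2}+\frac{q}{2n^2\sqrt{1-q}}.$$

Considering $q\le1/2$ and $q>1/2$ separately, the last inequality also gives

$$(1-q)^{-1/2}\le(4n^2)^{2q}\frac{\psi'(q)}{1-n^{-2}}.$$

Together with (7), these bounds yield

$$e^{-\frac N2\sum y_i^2Q_{ii}}\det(I-Q)^{-1/2}dK
\le4e^{-\frac N2\sum(y_i^2-\epsilon_n)\tilde Q_{ii}}\,d\tilde K.$$

Assign a factor $(N/2\pi)^{N/2}$ to each column of $\tilde K$, and compare with the density of that column in the Gaussian model. If $y_i\ge1/4$, the ratio is

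$$\lambda_i^{-N/2}\le\hat y_i^{-N}e^{N\epsilon_n/\hat y_i^2}.$$

Otherwise, since $\tilde Q_{ii}\le1$, the ratio is at most $e^{N(1+\epsilon_n)/2}\le\hat y_i^{-N}e^{-N/2}$. Substituting into (5) and (6) proves the lemma. □

### 3.2. Reweighting

Define the nonnegative, nonincreasing weights $w_i=(\hat y_i/\rho)^p-1$. They satisfy

$$w_i\le4p\hat y_i,\qquad \sum_i\frac{w_i^2}{\hat y_i^2}\le C\delta^2S,\qquad \sum_i\frac{w_i}{\hat y_i^2}\le C\delta S. \tag{8}$$

The first bound follows from concavity. For the second, put $u=\hat y_i/\rho$. If $u\le2r$, then $w_i\le2\delta$. If $u>2r$, then

$$w_i^2/u^2\le p^2u^{2p-2}\log^2u\le Cp^2/r,$$

so these indices contribute at most $Cp^2\rho^{-2}$ in total. The third bound follows from the second by the Cauchy–Schwarz inequality.

Let $D_a(B)=\big(\sum_i(\sigma_i(B)-a)_+^2\big)^{1/2}$. This is the Frobenius distance from $B$ to the operator norm ball of radius $a$. Put $\mathcal I=\{i\le r:y_i\ge60\}$.

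**Lemma 4.** *Every $X\in\mathcal M$ satisfies*

$$\Lambda(X)\le\Phi(X)-\sum_{i\in\mathcal I}\frac{w_i}{y_i}H_{ii}+C\delta\big(S+D_{15}(H)^2\big).$$

**Proof.** The function $\varphi(u)-\log(u/\rho)$ vanishes for $u\le\rho$. It is convex as a function of $\log u$, with slope $w_i$ at $u=\hat y_i$. With $\bar x_i=\max(x_i,1/4)$, it follows that

$$\Lambda(X)-\Phi(X)\le\sum_{i\le r}w_i\log(\hat y_i/\bar x_i).$$

Each index outside $\mathcal I$ contributes at most $Cp\,\hat y_i^{-2}$.

Write $H=H'+H''$, where $\|H'\|\le15$ and $\|H''\|_F=D_{15}(H)$. Let $x_i'=\sigma_i(Y+H')$. For $k\in\mathcal I$, let $E_k$ be the leading $k\times k$ block of $\Sigma^{-1}H'_{11}$, so that $\|E_k\|\le1/4$. The product of the $k$ largest singular values of a matrix dominates every minor of order $k$. Hence

$$\sum_{i\le k}\log\frac{x_i'}{y_i}\ge\log\det(I+E_k)\ge\operatorname{tr}E_k-\|E_k\|_F^2
\ge\sum_{i\le k}\Big(\frac{H'_{ii}}{y_i}-\frac{225}{y_i^2}\Big).$$

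Summation by parts and (8) give

$$\sum_{i\in\mathcal I}w_i\log\frac{y_i}{x_i'}\le-\sum_{i\in\mathcal I}\frac{w_i}{y_i}H'_{ii}+C\delta S.$$

By (8), replacing $H'$ by $H$ on the right costs at most $C\delta\sqrt S\,D_{15}(H)$.

It remains to bound $w_i\log(x_i'/\bar x_i)$ for $i\in\mathcal I$. If $x_i\ge y_i/2$, it is at most $2w_i|x_i-x_i'|/y_i$. Otherwise $|x_i-x_i'|\ge y_i/4$, and it is at most

$$w_i\log(5y_i)\le Cp\,(x_i-x_i')^2.$$

By (F1), $\sum(x_i-x_i')^2\le D_{15}(H)^2$. The lemma now follows from (8) and the Cauchy–Schwarz inequality. □

### 3.3. The volume estimate

**Proposition 1.** *There are absolute constants $C,C_2,c_2>0$ such that the following statements hold for every real $\Pi$, with $\epsilon=C\delta+\epsilon_n$.*

*(a) $\gamma\{\Phi\le-\Pi\}\le Ce^{-N\Pi+\epsilon NS}$.*

*(b) Let $T=\{B:B_{22}=0\}$. There is a unit vector $M\in T$, depending only on $Y$, such that*

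$$\langle H,M\rangle^2\ge S/8,\qquad \|H_{22}\|_F^2\le C_2S \tag{9}$$

*holds on $\{\Phi\le-\Pi\}$ outside a set of $\gamma$-measure at most $Ce^{-N\Pi+(\epsilon-c_2)NS}$.*

**Proof.** We evaluate the terms of Lemma 4 in the Gaussian model. By (5), $H_{ii}=(ZV^T)_{ii}-y_iQ_{ii}$. Thus (7) gives

$$-\sum_{i\in\mathcal I}\frac{w_i}{y_i}H_{ii}\le\zeta+\sum_{i\in\mathcal I}\frac{4w_i}{y_i^2}\|G_i\|_2^2.$$

Given $G$, the variable $\zeta$ is centered normal with variance at most $C\delta^2S/N$. By (8), the coefficients $4w_i/y_i^2$ are at most $Cp$, and their sum is at most $C\delta S$.

The first $r$ rows of $Y(I-VV^T)$ have Gram matrix $\Sigma Q\Sigma$. By (7), their singular values are at most twice those of $G$. Hence

$$D_{15}(H)\le D_5(Z)+2D_5(G)+\omega.$$

Both $\mathbb E\|Z\|$ and $\mathbb E\|G\|$ are below $5/2$. So the 1-Lipschitz functions $D_5(Z)$ and $D_5(G)$ have median zero, and (F4) gives $\mathbb Ee^{ND_5^2/4}\le2$ for each.

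For small $\delta$, Lemma 4 therefore gives $\Lambda\le\Phi+\Xi+\omega^2/4$, where

$$\Xi=\zeta+\sum_{i\in\mathcal I}\frac{4w_i}{y_i^2}\|G_i\|_2^2+C\delta\big(S+D_5(Z)^2+D_5(G)^2\big).$$

Hölder's inequality and the normal and chi-square moment generating functions give $\mathbb E^*e^{2N\Xi}\le Ce^{C\delta NS}$. By Lemma 3 and the Cauchy–Schwarz inequality, every measurable $\mathcal U\subset\{\Phi\le-\Pi\}$ satisfies

$$\gamma(\mathcal U)\le Ce^{-N\Pi+\epsilon NS-N\nu/2}\Big(\mathbb E^*\big[\mathbf 1_{\mathcal U}e^{-N\omega^2/2}\big]\Big)^{1/2}. \tag{10}$$

This proves (a). If $\nu\ge S/32$, it also proves (b) for any choice of $M$.

Suppose that $\nu<S/32$. Then $S_1:=\sum_{y_i\ge1/4}y_i^{-2}\ge S/2$. Let $M\in T$ be diagonal, with $M_{ii}=1/(y_i\sqrt{S_1})$ when $i\le r$ and $y_i\ge1/4$, and all other entries zero. By (5) and (7),

$$\langle H,M\rangle\le\langle ZV^T,M\rangle-\frac1{\sqrt{S_1}}\sum_{y_i\ge1/4}\frac{\|G_i\|_2^2}{y_i^2}.$$

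Given $G$, the first term is centered normal with variance at most $1/N$. Outside an event of probability $Ce^{-cNS}$, this term is at most $\sqrt{S_1}/4$ and, by (F3), the sum is at least $3S_1/4$. Then $\langle H,M\rangle^2\ge S_1/4\ge S/8$.

Next, $\|H_{22}\|_F\le\|Z_2K^T\|_F+\omega$, where $Z_2$ consists of the last $m-r$ rows of $Z$. By (F3),

$$\operatorname{tr}Q\le2\sum_i\|G_i\|_2^2/\lambda_i\le8S$$

outside an event of probability $Ce^{-cNS}$. Given such a $G$, the variable $\|Z_2K^T\|_F^2$ has the law of $\sum_iq_i\chi^2_{m-r,i}/N$. Since $q_i\le1$ and $m-r\le N$, it is at most $16S$ outside another such event.

Outside these exceptional events, (9) holds with $C_2=25$ unless $\omega^2>S$. In that case $e^{-N\omega^2/2}\le e^{-NS/2}$. Thus (10) proves (b). □

## 4. Counting approximate solutions of rank r

We now turn the volume estimate into a probability estimate.

**Proposition 2.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\mu\le1$, $0<t\le c_1(r\rho)^{-4}$ and $\Pi\ge0$. Let $\mathcal B$ be the event that some $X\in\mathcal M$ satisfies*

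$$\sigma_r(X)\ge\mu,\quad \Big|\frac{\|X-Y\|_F}{h_0}-1\Big|\le\frac1n+t,\quad
\|\mathcal A(X-Y)\|_2\le t^4\mu,\quad \Phi(X)\le-\Pi. \tag{11}$$

*Then, for small $\delta$ and large $n$,*

$$\mathbb P(\mathcal B\cap\mathcal E_0)\le Cn^2t\,\exp\big(-N\Pi/2-cN/\rho^2\big).$$

**Proof.** Put $\eta=t^3\mu$, and let $J_X$ be the restriction of $\mathcal A$ to $T_X$. Define

$$\Omega=\Big\{X\in\mathcal M:\ \Big|\frac{\|H\|_F}{h_0}-1\Big|\le\frac1n+2t,\quad \Phi(X)\le-\Pi+t\Big\},$$

$$\mathcal Z=\int_\Omega\Big(\frac d{2\pi\eta^2}\Big)^{d/2}
e^{-d\|\mathcal A(H)\|_2^2/(2\eta^2)}\det(J_X^TJ_X+tI)^{1/2}\,d\mathrm{vol}(X).$$

*Step 1: on $\mathcal B\cap\mathcal E_0$ we have $\mathcal Z\ge\frac12e^{-7dt}$.*

Let $X_*$ satisfy (11), and put $J=J_{X_*}$. Work in singular vector bases of $X_*$, and let $\Delta$ be its leading block. A neighborhood of $X_*$ in $\mathcal M$ is the graph

$$X(z)=X_*+z+\begin{pmatrix}0&0\\0&z_{21}(\Delta+z_{11})^{-1}z_{12}\end{pmatrix},\qquad z\in T_{X_*}.$$

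Its volume element is at least $dz$.

Consider the centered Gaussian law on $T_{X_*}$ with covariance $(\eta^2/d)(J^TJ+tI)^{-1}$. By Markov's inequality, it gives mass at least $1/2$ to

$$\mathcal G=\{z:\ \|z\|_F\le2\eta/\sqrt t,\ \ \|Jz\|_2\le2\eta\}.$$

For $z\in\mathcal G$, the nonlinear term in $X(z)$ has nuclear norm at most $\|z\|_F^2/\mu\le4t^2\eta$. Consequently, on $\mathcal E_0$,

$$\|\mathcal A(X(z)-Y)\|_2^2\le(\|Jz\|_2+2t\eta)^2\le\|Jz\|_2^2+12t\eta^2.$$

Also $\|X(z)-X_*\|_F\le3t^{5/2}\mu$. Since $\varphi'\le4/\mu$ on $[\mu/2,\infty)$, the value of $\Phi$ changes by at most $12rt^{5/2}\le t$. Hence $X(z)\in\Omega$.

The projections onto the row and column spaces change by at most $Ct^{5/2}$ in operator norm. So does the projection onto the tangent space. Every matrix in the range of the difference of the two tangent projections has rank at most $4r$. On $\mathcal E_0$, the singular values of $J_{X(z)}$ and $J$ therefore differ by at most $C\sqrt r\,t^{5/2}\le t^{3/2}$.

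The function $u\mapsto\log(u^2+t)$ is $t^{-1/2}$-Lipschitz, so the two log-determinants differ by at most $dt$. On $\mathcal G$, the integrand of $\mathcal Z$ is thus at least $e^{-7dt}$ times the Gaussian density above. This proves Step 1.

*Step 2: the expectation of $\mathcal Z$.*

Fix $X\in\Omega$. Since there are $d+1$ measurements,

$$\mathbb Ee^{-d\|\mathcal A(H)\|_2^2/(2\eta^2)}\le(\eta/\|H\|_F)^{d+1}.$$

Tilting $\mathbb P$ by this exponential gives the law $\mathbb P_v$ with

$$v=v(X)=H\big/\sqrt{\|H\|_F^2+\eta^2}.$$

Under that law, Lemma 1 applies to $J_X$. Moreover, with $u=\|H\|_F^2/h_0^2$,

$$(d/2\pi)^{d/2}\|H\|_F^{-d}e^{-d/2}
=(N/2\pi)^{d/2}e^{-N\|H\|_F^2/2}\,e^{d(u-1-\log u)/2}.$$

On $\Omega$ we have $d(u-1-\log u)\le Cd(n^{-2}+t^2)\le C+dt$.

Let $\mathcal E$ be any event. Apply the Cauchy–Schwarz inequality under $\mathbb P_v$ to the determinant factor and $\mathbf 1_{\mathcal E}$. Together with Step 1, this gives

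$$\mathbb P(\mathcal B\cap\mathcal E_0\cap\mathcal E)\le2e^{7dt}\,\mathbb E[\mathcal Z\mathbf 1_{\mathcal E}]
\le Cn^2t^3e^{Cd\sqrt t}\int_\Omega\mathbb P_{v(X)}(\mathcal E)^{1/2}\,d\gamma. \tag{12}$$

The factor $t^3$ comes from the one measurement beyond $d$.

*Step 3: two choices of $\mathcal E$.*

The assumption on $t$ gives $d\sqrt t\le3\sqrt{c_1}\,NS$. Put $\epsilon'=\epsilon+C\sqrt{c_1}$. Taking $\mathcal E$ to be the whole probability space and using Proposition 1(a), we obtain

$$\mathbb P(\mathcal B\cap\mathcal E_0)\le Cn^2t^3e^{-N\Pi+\epsilon'NS}. \tag{13}$$

Now take $\mathcal E$ from Lemma 2, with $T$ and $M$ as in Proposition 1(b), and with

$$\xi=S/(32r),\qquad a=64(C_2+1).$$

On $\Omega$ we have $r/2\le\|H\|_F^2+\eta^2\le4r$, and $\eta^2\le S$. So $v(X)$ satisfies the hypotheses of Lemma 2 whenever (9) holds. Also $\xi d\ge NS/32$.

Split the integral in (12) according to whether (9) holds, and add $\mathbb P(\mathcal E^c)$. Proposition 1 and Lemma 2 give

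$$\mathbb P(\mathcal B\cap\mathcal E_0)\le Cn^2e^{(\epsilon'-c_3)NS}, \tag{14}$$

where $c_3>0$ does not depend on $c_1$ or $\delta$. For small $c_1,\delta$ and large $n$, we have $\epsilon'\le c_3/4$. The geometric mean of (13) and (14) proves the proposition, because $S\ge\rho^{-2}$. □

## 5. Recovery analysis

We now prove Theorem 1. Choose bases in which $X_0$ is diagonal, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$.

Call $X\ne X_0$ a *competitor* if $\mathcal A(X)=b$ and $\|X\|_p\le\|X_0\|_p$. We must show that, with high probability, there is none. Let $X=\sum_ix_iu_iv_i^T$ be the singular value decomposition of a competitor. In this section $H=X-X_0$ and $h=\|H\|_F$.

### 5.1. Reduction to finitely many scales

A standard Gaussian $d\times d$ matrix has least singular value below $u/\sqrt d$ with probability at most $Cu$ [20]. Hence the event

$$\mathcal E_1=\{\|\mathcal A(B)\|_2\ge n^{-3}\|B\|_F\text{ for all }B\in T_{X_0}\}$$

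has probability at least $1-C/n$. We work on $\mathcal E_0\cap\mathcal E_1$.

Put $\Gamma=n^{6/p}$. We claim that $\sigma_i/\Gamma\le h\le\Gamma\sigma_i$ for some $i\le r$. Suppose otherwise, and rescale so that $h=1$. For some $0\le j\le r$, the first $j$ singular values of $X_0$ exceed $\Gamma$, and the others are below $1/\Gamma$. Then

$$\sum_{i>j}x_i^p\le\sum_{i\le j}(\sigma_i^p-x_i^p)+r\Gamma^{-p}
\le rp(\Gamma/2)^{p-1}+r\Gamma^{-p}\le n^{-5}.$$

In particular, $\sum_{i>j}x_i\le n^{-5}$.

For $i\le j$, the last $m-r$ coordinates of $x_iu_i=Xv_i$ agree with those of $Hv_i$, so they have norm at most 1. The analogous bound holds for $x_iv_i$. Thus the $(2,2)$ block of $x_iu_iv_i^T$ has nuclear norm at most $1/x_i\le2/\Gamma$. It follows that $\|H_{22}\|_*\le2n^{-5}$, and

$$\|\mathcal A(H)\|_2\ge\tfrac12n^{-3}-10n^{-5}>0.$$

This contradiction proves the claim.

Since $p\ge1/n$, the possible values of $h$ are covered by at most $Cn^4$ deterministic intervals $[h',(1+1/n)h']$. Fix one of them, and multiply $X_0$ and $X$ by $h_0/h'$. From now on,

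$$h_0\le h\le(1+1/n)h_0\le2\sqrt r,\qquad
\sum_{i>r}x_i^p\le\sum_{i\le r}(\sigma_i^p-x_i^p)\le rh^p\le2r. \tag{15}$$

### 5.2. Reduction to rank r

Put

$$\rho_0=\max(1,\sigma_r),\qquad t=(C_1r\rho_0)^{-20},$$

where $C_1$ is a large absolute constant. The constant $c_0$ of Theorem 1 is chosen after $C_1$. Let $\mu$ be the power of 2 such that

$$\mu\le\min\{1,\max(x_r,e^{-2/p})\}<2\mu.$$

There are at most $Cn$ possible values of $\mu$. Define

$$k_1=\#\{i\le r:x_i<\mu\},\qquad k_2=\#\{i>r:x_i\ge t^6\mu\},\qquad k=k_1+k_2.$$

If $k_1>0$, then $\mu\le e^{-2/p}$.

We first show that $k>0$ implies $\rho_0\le16r^2$. Suppose that $\rho_0>16r^2$. Then $x_r\ge\rho_0/2$, so $\mu=1$ and $k_1=0$. For small $c_0$,

$$\sum_{i>r}x_i^p\le p(\rho_0/2)^{p-1}\sqrt r\,h\le p\rho_0^{p-1/2}<\tfrac12\rho_0^{-1/4}\le t^{6p}.$$

Thus $k_2=0$ as well. Consequently, if $k>0$ and $c_0$ is small,

$$\log(1/t)\le C\log(2r),\qquad (t^7\mu)^p\ge1/20,\qquad k\le41r. \tag{16}$$

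The last bound uses (15).

Now define the rank $r$ matrix

$$X^\circ=\sum_{i\le r}\max(x_i,\mu)\,u_iv_i^T.$$

Write $X-X^\circ=W_1+W_2$, where $W_1$ contains the $k$ terms counted above. Then $\|W_1\|\le2\sqrt r\,\mu$. Indeed, either $x_r<2\mu$, or $\mu=1$ and $x_{r+1}\le h$. By (15) and the lower bound on $\mu$,

$$\|W_2\|_*\le2r(t^6\mu)^{1-p}\le t^5\mu.$$

The matrices of rank at most $k$ and unit Frobenius norm have a Frobenius $u$-net of size at most $(9/u)^{(m+n+1)k}$ [21]. By (16), the set

$$\{W:\operatorname{rank}W\le k,\ \|W\|\le2\sqrt r\,\mu\}$$

therefore contains a deterministic $t^5\mu$-net in nuclear norm with at most $t^{-Ckn}$ elements. For $k=0$, this net is $\{0\}$.

Choose $W$ in the net with $\|W-W_1\|_*\le t^5\mu$, and put $Y=X_0-W$. Then

$$\|(X^\circ-Y)-H\|_*\le2t^5\mu.$$

So $X^\circ$ satisfies the first three conditions in (11). For this $Y$, we have $\rho\le\rho_0+2\sqrt r\le3r\rho_0$. Taking $C_1$ large ensures that $t\le c_1(r\rho)^{-4}$ and $\rho\le1/t$.

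### 5.3. The cost of the exceptional singular values

We claim that, for this $Y$,

$$\Phi(X^\circ)\le-\frac{k}{40p}. \tag{17}$$

Put $\hat\sigma_i=\max(\sigma_i,1/4)$. Since $X$ is a competitor,

$$\sum_{i\le r}\varphi_p(x_i)+\frac1p\sum_{i>r}(x_i/\rho)^p\le\sum_{i\le r}\varphi_p(\hat\sigma_i).$$

By (16), the second term is at least $k_2/(20p)$. For each of the $k_1$ raised singular values,

$$\varphi(\mu)\le-\frac2p+\log4\le\varphi_p(x_i)-\frac1{2p}.$$

For the other indices we use $\varphi\le\varphi_p$. Hence

$$\Phi(X^\circ)\le\sum_{i\le r}\big(\varphi_p(\hat\sigma_i)-\varphi_p(\hat y_i)\big)-\frac k{20p}. \tag{18}$$

The sum in (18) equals $\int_{1/4}^\infty\varphi_p'(u)\,\beta(u)\,du$, where

$$\beta(u)=\#\{i\le r:\sigma_i>u\}-\#\{i\le r:y_i>u\}.$$

By (F1), $\beta\le k$ and $\int|\beta|\le\|W\|_*\le2k\sqrt r$. Since $\varphi_p'$ is positive and decreasing, the sum is at most

$$k\big(\varphi_p(\tfrac14+2\sqrt r)-\varphi_p(\tfrac14)\big)\le Ck\log(2r)=C\delta k/p.$$

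This proves (17) when $c_0$ is small.

### 5.4. Completion of the proof

A competitor thus produces the event of Proposition 2, with $\Pi=k/(40p)$, for one of the deterministic matrices $Y=X_0-W$.

Fix the scale, $\mu$ and $k$. If $k\ge1$, then by (16) and a union bound over the net, the probability of this event together with $\mathcal E_0$ is at most

$$Cn^2\exp\Big(Ckn\log(2r)-\frac{kn}{160p}\Big)\le Cn^2e^{-n}.$$

If $k=0$, then $Y=X_0$ and $\rho\le\rho_0$. The probability is at most

$$Cn^2\rho_0^{-20}e^{-cn/\rho_0^2}\le Cn^{-8}.$$

There are at most $Cn^6$ choices of the scale, $\mu$ and $k$. Adding the failure probabilities of $\mathcal E_0$ and $\mathcal E_1$ proves Theorem 1. □

## 6. Failure with fewer measurements or larger exponents

**Proof of Theorem 2(a).** Almost surely, $\mathcal A$ maps $T_{X_0}$ onto $\mathbb R^s$. The feasible matrices of rank $r$ near $X_0$ then form a manifold. Its tangent space is a uniformly distributed subspace of $T_{X_0}$ of dimension $d-s\ge1$.

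The function $\|X\|_p^p$ is smooth on $\mathcal M$ and has a fixed nonzero gradient at $X_0$. Almost surely, this gradient is not orthogonal to that subspace. Hence $X_0$ is not even a local minimizer. □

**Proof of Theorem 2(b).** We may assume that $(X_0)_{11}=I$ and that the other blocks vanish. We shall shrink $X_0$ slightly and restore feasibility with the help of one additional row.

Let $E$ be the space of matrices $z$ such that $\operatorname{tr}z_{11}=0$ and only the first row of $z_{22}$ may be nonzero. Its dimension is $d+N-1$. Let $\mathcal L$ be the restriction of $\mathcal A$ to $E$. It is almost surely onto, and we write $\mathcal L^+$ for its pseudoinverse.

For $0<\alpha\le1/4$ and $\|z\|\le1/4$, put

$$R(z)=z_{21}\big((1-\alpha)I+z_{11}\big)^{-1}z_{12},\qquad
F(z)=\begin{pmatrix}-\alpha I&0\\0&R'(z)\end{pmatrix},$$

where $R'(z)$ is $R(z)$ with its first row set to zero. For $\|z\|>1/4$, put $F(z)=0$. In either case $F(z)\in E^\perp$. With $\ell=\lceil\sqrt n\rceil$, define

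$$z^0=0,\qquad z^{j+1}=-\mathcal L^+\mathcal A(F(z^j)),\qquad 0\le j<\ell.$$

We use Gaussian conditioning, as in [22]. The restriction of $\mathcal A$ to $E^\perp$ is independent of $\mathcal L$. Orthonormalize the matrices $F(z^j)$ in the order in which they appear. Each new direction is determined by $\mathcal L$ and the earlier images. Hence the images of these directions under $\mathcal A$ are independent $\mathcal N(0,I/d)$ vectors, independent of $\mathcal L$. If there are fewer than $\ell$ directions, complete the list with further independent vectors.

Let $g$ be a fixed unit linear combination of these vectors. Since $\dim E-s+1\ge N/2$, (F2) and (F3) give $\|\mathcal L^+g\|_F\le C\sqrt r$ with probability at least $1-Ce^{-cn}$. The direction of $\mathcal L^+g$ is uniform in $E$. By Jensen's inequality, (F3) and (F4), a standard Gaussian element of $E$ has operator norm at most $C\sqrt n$ and Frobenius norm at least $c\sqrt{rn}$, with the same probability bound. Thus $\|\mathcal L^+g\|\le C$.

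Take a union bound over a $1/2$-net of at most $5^\ell$ combinations. With probability at least $1-Ce^{-cn}$,

$$\|\mathcal L^+\mathcal A(B)\|\le C_3\|B\|_F
\quad\text{for all }B\in\operatorname{span}\{F(z^0),\dots,F(z^{\ell-1})\}. \tag{19}$$

Here $C_3\ge1$ is absolute and does not depend on $\alpha$.

Choose $q=1/(10C_3\sqrt r)$ and $\alpha=5q^2$. For $\|z\|,\|z'\|\le q$,

$$\|F(z)\|_F\le\sqrt r(\alpha+2q^2)\le\frac q{C_3},\qquad
\|F(z)-F(z')\|_F\le5\sqrt r\,q\|z-z'\|=\frac{\|z-z'\|}{2C_3}.$$

By (19) and induction, $\|z^j\|\le q$ and $\|z^{j+1}-z^j\|\le2^{-j}q$.

Put $z=z^\ell$. The matrix $X=X_0+z+F(z^{\ell-1})$ is exactly feasible. We compare it with the rank $r$ matrix

$$X^\circ=\begin{pmatrix}(1-\alpha)I+z_{11}&z_{12}\\z_{21}&R(z)\end{pmatrix}.$$

Since $\operatorname{tr}z_{11}=0$,

$$\|X^\circ\|_F^2\le r\big((1-\alpha)^2+3q^2+4q^4\big)\le r(1-\alpha).$$

Concavity gives

$$\|X^\circ\|_p^p\le r(1-\alpha)^{p/2}\le r-\frac p{40C_3^2}.$$

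The difference $X-X^\circ$ is the sum of two matrices. The first has a single nonzero row, of norm at most $q+2q^2\le r^{-1/2}$. The second is $F(z^{\ell-1})-F(z^\ell)$, of norm at most $2^{-\ell}$. By (F1),

$$\|X\|_p^p\le r-\frac p{40C_3^2}+r^{-p/2}+m2^{-p\ell}.$$

Suppose that $p\,r^{p/2}>80C_3^2$. Then $p\ge1/\log n$, so $m2^{-p\ell}\le1/n\le r^{-p/2}$ for large $n$. It follows that $\|X\|_p^p<r=\|X_0\|_p^p$. □

## 7. Conclusions

Under (4), Schatten $p$-norm minimization with $1/n\le p\le c_0/\log(2r)$ recovers a fixed matrix of rank $r$, with high probability, from $r(m+n-r)+1$ noiseless Gaussian measurements. Within this range, reducing $p$ further can save at most one measurement. For large $r$, exponents above $2\log\log r/\log r$ fail on matrices with equal nonzero singular values, even with $n/4$ measurements beyond the degrees of freedom.

These results concern global minimizers, and do not show that a reweighted algorithm finds them. We have not optimized the constants, and our proofs do not treat $s=d$ or $r>n/2$. They also leave a factor of order $\log\log r$ between the two bounds on the exponent.
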